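# Bivariate Exponential Distributions with the Sukhatme–Rényi Decomposition of Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a sample size $n\ge2$, and consider bivariate laws with unit exponential marginals and a density continuous on the closed quadrant. If the componentwise sample maximum from such a law has the Sukhatme–Rényi decomposition, then the law is determined by its correlation coefficient, which cannot be negative. Every sufficiently small positive correlation occurs, so each $n$ defines a new one-parameter family of bivariate exponential distributions. Within the same class, the decomposition forces independence if it holds for two sample sizes, or if the density is twice continuously differentiable near the origin.

*Keywords:* characterization, bivariate exponential distribution, Sukhatme–Rényi decomposition, componentwise maxima

*MSC:* 62E10, 62G30, 62H05

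## 1. Introduction and Main Results

The maximum of $n$ independent exponential variables with a common mean is distributed as $X_1+X_2/2+\dots+X_n/n$. This is the Sukhatme–Rényi decomposition (cf. Arnold et al., 2008, p. 73). For analytic densities, one fixed $n$ suffices to characterize the exponential law. This was proved by Arnold and Villaseñor (2013) for $n=2$, and by Yanev and Chakraborty (2016) and Milošević and Obradović (2016) for every $n$. Aleksić et al. (2026) give a recent extension. All these results are univariate and use Maclaurin series.

A characteristic property of a univariate law often selects a multivariate version of that law. The bivariate normal laws, one for each correlation, satisfy the vector form of the equation $X_1+X_2\stackrel d=\sqrt2X_1$ of Pólya (1923). Marshall and Olkin (1967) obtained their bivariate exponential law from lack of memory. We ask which laws the Sukhatme–Rényi decomposition selects.

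Let $Z_j=(X_j,Y_j)$, $1\le j\le n$, be a random sample from a parent $(X,Y)$ with cdf $H$. Our equation is

$$
Z_1+\frac12Z_2+\dots+\frac1nZ_n\stackrel d=(X_{n:n},Y_{n:n}).\tag{1}
$$

For unit exponential marginals, it holds if $X$ and $Y$ are independent or equal. The usual argument with spacings does not apply to a general pair, because the two coordinates order the sample differently.

Let $\mathcal E$ be the class of laws with unit exponential marginals and a density $h$ continuous on $[0,\infty)^2$. Throughout, $n\ge2$ is fixed.

**Theorem 1.** *Let $H\in\mathcal E$ satisfy (1), and put $\theta=h(0,0)$. Then $\theta\ge1$ and*

$$h(0,t)=h(t,0)=\theta e^{-\theta t},\qquad t\ge0.$$

*If $H'\in\mathcal E$ is a solution with parameter $\theta'\ge\theta$, then $H'\ge H$. In particular, $\theta$ determines $H$, and $\theta=1$ means independence.*

The central result is that dependent solutions exist.

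**Theorem 2.** *There is $\theta_n>1$ such that, for every $\theta\in[1,\theta_n)$, equation (1) has a solution in $\mathcal E$ with $h(0,0)=\theta$. Its density is everywhere positive.*

**Corollary.** *For each $r$, at most one law in $\mathcal E$ with correlation $r$ satisfies (1). There is none if $r<0$. For some $r_n>0$, there is exactly one whenever $0\le r<r_n$.*

These dependent laws cannot be found by a Maclaurin expansion, and they change with $n$.

**Theorem 3.** *Let $H\in\mathcal E$ satisfy (1). Then $X$ and $Y$ are independent under either of the following conditions:*

*(i) $h$ is $C^2$ on $[0,\delta]^2$ for some $\delta>0$;*

*(ii) (1) also holds for another sample size $n'\ge2$.*

By Theorem 2, continuity cannot replace $C^2$ in (i), and one sample size cannot replace two in (ii). The density $\theta e^{-\theta(x+y)}I_0\big(2\sqrt{\theta(\theta-1)xy}\big)$ of Moran (1967) and Downton (1970) has the boundary values required by Theorem 1. By (i), it is not a solution when $\theta>1$.

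The main difficulty in Theorem 2 is positivity. Equation (1) expresses $H$ as the $n$th root of a cdf, and in two dimensions such a root need not be a cdf. We construct signed solutions for all $\theta$ near 1 and then prove that those with $\theta>1$ are probability laws.

Section 2 contains notation and three lemmas. The proof of Theorem 2 is outlined in Section 3 and carried out in Section 4. The other main results are proved in Section 5 and the lemmas in Section 6.

## 2. Preliminaries

Write $z=(x,y)$, $F(x)=1-e^{-x}$, $P_{a,b}(z)=F(ax)F(by)$ and $P=P_{1,1}$. Subscripts $x,y$ denote partial derivatives, and $*$ is convolution on the half-line or the quadrant. Outside Section 5, the positive constants $C,c$ depend only on $n$.

For cdfs $H_1,\dots,H_n$ in one or two dimensions, let $\mathcal C(H_1,\dots,H_n)$ be the cdf of $\sum_jZ_j/j$, where the $Z_j\sim H_j$ are independent. Extend $\mathcal C$ multilinearly to distribution functions of finite complex measures. It is nondecreasing in each argument when the other measures are positive. With $\mathcal C(H):=\mathcal C(H,\dots,H)$, equation (1) reads

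$$H^n=\mathcal C(H).\tag{2}$$

Every constant multiple of $P_{a,b}$ solves (2). By analytic continuation, this includes complex $a,b$ with positive real parts.

If $g$ is the density of $\sum_{j\ge2}Z_j/j$, then $\mathcal C(H)=H*g$. Differentiating (2) gives

$$
nH^{n-1}H_y=H_y*g,\qquad nH^{n-1}h+n(n-1)H^{n-2}H_xH_y=h*g.\tag{3}
$$

Let $g_j$ be the density of $\sum_{i\ne j}X_i/i$ for a unit exponential sample. In particular,

$$g_1(t)=n(n-1)e^{-2t}F(t)^{n-2},\qquad g_n(t)=(n-1)e^{-t}F(t)^{n-2}.$$

Each $g_j$ is a linear combination of the functions $e^{-it}$, $i\neq j$, and vanishes to order $n-2$ at zero. Its derivative measure $dg_j$, which has an atom at zero if $n=2$, therefore satisfies

$$|dg_j|([0,t])\le CF(t)^{n-2},\qquad g_j(t)+|g_j'(t)|\le Ce^{-t}.\tag{4}$$

Define the Markov operators

$$
A_j\varphi(x)=F(x)^{-n}\int_0^xF(jt)\varphi(jt)g_j(x-t)\,dt,\qquad L=\frac1n\sum_{j=1}^nA_j\otimes A_j .
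$$

The linearization of (2) at $P$ in the direction $Pu$ is $u=Lu$. Finally, put $\gamma=1/(100n)$, $\beta=0.55$, $p(x)=x/(e^x-1)$, and

$$
\omega_1(x,y)=\omega_2(y,x)=[p(x)(1-p(x))]^\gamma p(y)^{3/4},\qquad
\ell_\theta(z)=e^{-\theta(x+y)+\beta\min(x,y)}.
$$

Note that $1-p$ is comparable to $F$, and $p(x)$ is comparable to $(1+x)e^{-x}$.

**Lemma 1.** *Let $H,G$ be continuous distribution functions of finite positive measures on $(0,\infty)^d$, $d\in\{1,2\}$, both solving (2). Suppose that $G>0$ on $(0,\infty)^d$ and that $H/G$ has a finite continuous extension to $[0,\infty]^d$. Then $H/G$ attains its maximum on the boundary.*

**Lemma 2.** *Let $B$ have the Beta$(2,n-1)$ distribution.*

*(i) Each $A_j$ preserves the class of nonincreasing functions.*

*(ii) If $x'$ has law $A_1(x,\cdot)$, then $(e^{x'}-1)/(e^x-1)\stackrel d=B$.*

*(iii) There is $\rho<1$ such that $L\omega_i\le\rho\,\omega_i$ for $i=1,2$.*

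**Lemma 3.** *There are $\eta>0$ and $\tau>1$ such that, for all $\theta\ge1$ and $x,y\ge\tau$,*

$$
\iint_{[1/\tau,\tau]^2}\ell_\theta(x-s,y-t)\,g_1(s)g_1(t)\,ds\,dt\ge n(1+\eta)\,\ell_\theta(x,y).
$$

## 3. Outline of the Main Steps in the Proof of Theorem 2

Let $\mathcal B_1$ be the Banach space of functions $D(x,y)=\int_0^x\int_0^yd$, where $d$ is complex and continuous on $[0,\infty)^2$, and

$$\|D\|_1:=\sup|d|/\omega_1<\infty,\qquad D(x,\infty)=0\ \text{ for all }x.$$

Define $\mathcal B_2$ by exchanging the variables, and let $\mathcal B=\mathcal B_1\cap\mathcal B_2$ with norm $\|\cdot\|_1+\|\cdot\|_2$. Put $\theta=1+\varepsilon$ and

$$q_\varepsilon(x)=\frac{F(\theta x)-F(x)}\varepsilon,\qquad q_0=Fp.$$

**Step 1.** Construct a holomorphic map $\varepsilon\mapsto W_\varepsilon\in\mathcal B$ near zero, with $W_0=0$, such that

$$H=P+\varepsilon\,q_\varepsilon\otimes q_\varepsilon+W_\varepsilon\tag{5}$$

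solves (2), is symmetric, and is real for real $\varepsilon$. Write $h=H_{xy}$ and $u=P^{-1}\partial_\varepsilon H|_{\varepsilon=0}$.

**Step 2.** Prove that, for small $\varepsilon>0$ and uniformly in $x,y>0$,

$$e^{\theta y}h=e^{-x}+O(\varepsilon e^{\gamma x}),\tag{6}$$

$$e^{x+\theta y}H_xH_y/H=1+O(\varepsilon e^{x/3}),\tag{7}$$

$$e^{x+\theta y}(h-H_xH_y/H)=\varepsilon e^{x+y}Pu_{xy}+O(\varepsilon^2e^{(1+\gamma)x}).\tag{8}$$

**Step 3.** Prove that $u_{xy}\ge0$ everywhere, and that $u_{xy}\ge c\,\ell_1$ when $\min(x,y)$ is large enough.

**Step 4.** Prove by induction on $\min(x,y)$ that $h>0$ for small $\varepsilon>0$.

The function (5) has marginals $F$ and a continuous density with $h(0,0)=\theta$. Thus Step 4 completes the proof.

## 4. Proofs of the Steps in Section 3

### 4.1. Proof of Step 1

Put $T(H)=P\,(\mathcal C(H)/P^n)^{1/n}$, with the principal root, and let $Q=P_{1,\theta}$. We first show that

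$$\|T(Q+D)-Q\|_1\le C\|D\|_1\tag{9}$$

for small complex $\varepsilon$ and small $D\in\mathcal B_1$.

Suppose that $n$ univariate densities are bounded in modulus by $F^{\sigma_j}p^b$, where $\sigma_j\ge0$ and $b>0$. Then the density of their image under $\mathcal C$ is bounded by a constant times $F^{n-1+\sum\sigma_j}p^b$. For $x\le1$ this is immediate. For $x\ge1$, use $p(x-t)\le e^tp(x)$ and the integrability of $e^{bt}p(jt)^b$ for $j\ge2$.

Expand $R:=\mathcal C(Q+D)-Q^n$ multilinearly. Every term contains $D$. Applying the preceding bound in each variable gives

$$|R_{xy}|\le C\|D\|_1P^{n-1}\omega_1,\qquad R(x,\infty)=0.$$

Integrate in $x$ from zero, and in $y$ from zero or infinity according as $y\le1$ or $y>1$. Since $|Q|$ is comparable to $P$, the function $U=R/Q^n$ satisfies

$$
\begin{aligned}
|U|+F(y)|U_y|&\le C\|D\|_1F(x)^\gamma p(y)^{3/4},\\
F(x)|U_x|+P|U_{xy}|&\le C\|D\|_1\omega_1 .
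\end{aligned}\tag{10}
$$

The functions $U$, $F(x)U_x$, $F(y)U_y$ and $PU_{xy}$ are continuous up to the axes, as one sees by rescaling the convolution integrals to fixed simplices. By the chain rule, $\tilde U=(1+U)^{1/n}-1$ has the same continuity and satisfies (10). Since $T(Q+D)-Q=Q\tilde U$, the product rule gives (9).

Let $H^*=P+\varepsilon q_\varepsilon\otimes q_\varepsilon$. We have $q_\varepsilon'(0)=1$ and $q_\varepsilon(\infty)=0$, so

$$H^*-Q=\varepsilon\,(q_\varepsilon-F)\otimes q_\varepsilon$$

has norm $O(|\varepsilon|)$ in $\mathcal B_1$. By (9) and its mirror image,

$$\Psi(\varepsilon,W):=T(H^*+W)-H^*-W$$

is a bounded map from a neighborhood of zero in $\mathbb C\times\mathcal B$ into $\mathcal B$. At each point of the open quadrant, its density depends holomorphically on $(\varepsilon,W)$. These evaluations determine the norm, so $\Psi$ is holomorphic. Moreover, $\Psi(0,0)=0$ and

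$$\partial_W\Psi(0,0)=\mathcal L-I,\qquad \mathcal LD:=P\,L(D/P).$$

It remains to invert $\mathcal L-I$. In one variable,

$$
\big(FA_j(D/F)\big)'=F^{1-n}\,[D(j\,\cdot)*dg_j]-(n-1)e^{-x}F^{-n}\,[D(j\,\cdot)*g_j].
$$

Let $v$ be $[p(1-p)]^\gamma$ or $p^{3/4}$. By (4), the absolute value of this kernel maps $Fv$ to at most $Cv$. Taking tensor products, we obtain

$$\|\mathcal LD\|_i\le C\sup\frac{|D|}{P\omega_i},\qquad i=1,2.$$

For $D\in\mathcal B$ both marginals vanish, so integration gives $|D|\le C\|D\|P\omega_i$. Lemma 2(iii) now yields $\|\mathcal L^{k+1}D\|\le C\rho^k\|D\|$. Hence $\mathcal L-I$ is invertible, and the implicit function theorem gives $W_\varepsilon$. Symmetry and reality follow from local uniqueness.

We record three consequences of (5):

$$
\|H-Q\|_1\le C|\varepsilon|,\quad |H/P-1|\le C|\varepsilon|,\quad |H_x-P_x|\le C|\varepsilon|\,p(x)^{3/4}F(y).\tag{11}
$$

### 4.2. Proof of Step 2

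Keep $\varepsilon$ complex and put $\vartheta=\operatorname{Re}\theta$. We claim that, on a fixed disc about $\varepsilon=0$,

$$|H_y|\le CF(x)e^{\gamma x-\vartheta y},\qquad |h|\le Ce^{\gamma x-\vartheta y}.\tag{12}$$

Let $g^Q$ be formed from $Q$ as $g$ is formed from $H$. Every factor in these convolutions is dilated by some $j\ge2$. Replacing the factors one at a time and using (11), we get

$$
\begin{aligned}
|g-g^Q|&\le C|\varepsilon|\,F(x)^\gamma P^{n-2}e^{-\gamma x-5y/4},\\
|g-g_1\otimes g_1|&\le C|\varepsilon|\,P^{n-2}e^{-\gamma x-5y/4}.
\end{aligned}\tag{13}
$$

Put $D=H-Q$ and $\Omega=F(x)(e^x-1)^\gamma e^{-\vartheta y}$. Subtracting the first equation in (3) for $Q$ from that for $H$ gives

$$nH^{n-1}D_y=D_y*g+Q_y*(g-g^Q)-n(H^{n-1}-Q^{n-1})Q_y.$$

By (11) and (13), the last two terms are bounded by $C|\varepsilon|P^{n-1}\Omega$. Lemma 2(ii), (13) and the identity $\int_0^ye^tg_1(t)\,dt=nF(y)^{n-1}$ give

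$$\Omega*|g|\le nP^{n-1}\Omega\,\big(EB^\gamma+C|\varepsilon|\big).$$

On any square $(0,r]^2$, the number $N_1=\sup|D_y|/\Omega$ is finite by (11). The convolution $D_y*g$ uses only values of $D_y$ in the same square. Therefore

$$N_1\le(EB^\gamma+C|\varepsilon|)N_1+C|\varepsilon|.$$

Since $EB^\gamma<1$, we obtain $N_1\le C|\varepsilon|$, independently of $r$. This proves the first bound in (12).

Next let $N_2=\sup|h|e^{\vartheta y-\gamma x}$ on the same square, and write

$$h*g=H_y*(dg_1\otimes g_1)+h*(g-g_1\otimes g_1).$$

By (4), (13) and the bound just proved, this is at most $C(1+|\varepsilon|N_2)P^{n-1}e^{\gamma x-\vartheta y}$ in modulus. Also $|H_x|\le CF(y)$. The second equation in (3) gives $N_2\le C+C|\varepsilon|N_2$, which completes (12).

For fixed $z$, the three functions

$$e^{\theta y}h,\qquad e^{\theta y}H_y/F(x),\qquad e^{\theta y}(h-H_xH_y/H)$$

are holomorphic in $\varepsilon$ on this disc and bounded by $Ce^{\gamma x}$. Their values at zero are $e^{-x}$, $1$ and $0$. The third equals $e^{\theta y}H\,\partial_x\partial_y\log(H/P)$, so its derivative at zero is $e^yPu_{xy}$.

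Cauchy's estimates now give (6), (8) and $e^{\theta y}H_y/F(x)=1+O(\varepsilon e^{\gamma x})$. By (11), we also have $e^xH_x/F(y)=1+O(\varepsilon e^{0.3x})$ and $P/H=1+O(\varepsilon)$. Multiplying the last three relations gives (7).

### 4.3. Proof of Step 3

Differentiating (2) in $\varepsilon$ gives $Lu=u$. By (5), $|u-p\otimes p|\le C\omega_1$. Hence Lemma 2(iii) implies

$$u=\lim_{k\to\infty}L^k(p\otimes p).$$

By Lemma 2(i), each iterate is an average of products of nonincreasing functions. Thus $u_{xy}\ge0$. Since $u$ tends to 1 at the origin and to 0 as either variable tends to infinity, it is the joint survival function of the probability density $u_{xy}$.

Let $K_j(x,a)=A_j\mathbf 1_{[0,a]}(x)$, which is nonincreasing in $x$. Then

$$u(x,y)=\frac1n\sum_j\iint K_j(x,a)K_j(y,b)\,u_{xy}(a,b)\,da\,db.$$

Fatou's lemma, applied to mixed difference quotients, gives for every $j$

$$
u_{xy}(x,y)\ge\frac1n\iint|\partial_xK_j(x,a)|\,|\partial_yK_j(y,b)|\,u_{xy}(a,b)\,da\,db.\tag{14}
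$$

First take $j=n$. The formula for $g_n$ shows that, as $x\to\infty$,

$$e^x|\partial_xK_n(x,a)|\longrightarrow(n-1)\int_0^{a/n}F(nt)e^t\,dt>0,$$

locally uniformly in $a>0$. So there is $M$ such that $u_{xy}\ge ce^{-x-y}$ for $x,y\ge M$. Increase $M$ until $F(M)^4(1+\eta)\ge1$. With a smaller $c$, we have $u_{xy}\ge c\,\ell_1$ on the layer $M\le\min(x,y)\le M+\tau$.

Now take $j=1$. By Lemma 2(ii), for $a<x$,

$$|\partial_xK_1(x,a)|=\frac{F(a)^2}{F(x)^{n+1}}\,g_1(x-a)\ge F(a)^2g_1(x-a).$$

Suppose that $u_{xy}\ge c\,\ell_1$ for $M\le\min(x,y)\le m$, where $m\ge M+\tau$. Then (14) and Lemma 3 extend this bound, with the same $c$, up to $m+1/\tau$. Induction completes Step 3.

### 4.4. Proof of Step 4

Let $\varepsilon>0$ be small and put $m_0=1.9\log(1/\varepsilon)$. For $x\le m_0$, the error terms in (7) and (8) tend to zero uniformly as $\varepsilon\to0$. Hence

$$e^{x+\theta y}h\ge\tfrac12+\varepsilon e^{x+y}Pu_{xy},\qquad x\le m_0.$$

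By symmetry and Step 3, there is $c_0>0$, independent of $\varepsilon$, for which the following holds with $m=m_0$:

$$
h>0\ \text{ if }\min(x,y)\le m,\qquad h\ge c_0\varepsilon\ell_\theta\ \text{ if }m_0-\tau\le\min(x,y)\le m.\tag{15}
$$

Assume (15) for some $m\ge m_0$. We extend it to $m+\delta$, where $\delta\le1/\tau$ will depend only on $n$. Define

$$\Delta=\sup\big\{(c_0\varepsilon-h/\ell_\theta)^+:\ m<\min(x,y)\le m+\delta\big\}.$$

This is finite by (6) and symmetry. We must show that $\Delta=0$.

Take $z$ with $m<x\le m+\delta$ and $y\ge x$. Then

$$
(h*g)(z)=\int\prod_{i=1}^nh(z_i)\,dz_2\cdots dz_n,\qquad z_1=z-\sum_{i\ge2}z_i/i,
$$

where all $z_i=(x_i,y_i)$ lie in the quadrant. The integrand is at least

$$\prod_ih^+(z_i)-\sum_jh^-(z_j)\prod_{i\ne j}|h(z_i)|.$$

We estimate these contributions in turn. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $m$ and $z$.

*The positive term.* Restrict the integral to $z-z_1\in[1/\tau,\tau]^2$. Then the second bound in (15) applies at $z_1$. The other $z_i$ lie in a fixed bounded set, where $h(z_i)=(1+O(\varepsilon))e^{-x_i-y_i}$. By Lemma 3, the contribution is at least

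$$n(1+\eta-o(1))\,c_0\varepsilon\ell_\theta(z).$$

*The term $j=1$.* Write $z-z_1=(s,t)$. If $h^-(z_1)>0$, then $\min(x_1,y_1)>m$, so $s<\delta$ and

$$h^-(z_1)\le\Delta\,\ell_\theta(z_1)\le\Delta\,e^{\theta(s+t)}\ell_\theta(z).$$

As in (13), the convolution of the other absolute values is at most $Ce^{-5t/4}$. The contribution is therefore at most $C\delta\Delta\,\ell_\theta(z)$.

*The terms $j\ge2$.* By (6),

$$|h(z_i)|\le Ce^{\gamma x_i-\theta y_i},\qquad h^-(z_j)\le C\varepsilon e^{\gamma x_j-\theta y_j}.$$

By (15), $h^-(z_j)=0$ unless $y_j>m$. We also have

$$\sum_ix_i\le nx,\qquad \sum_iy_i\ge y+\frac12\sum_{i\ge2}y_i.$$

Each such contribution is thus at most $C\varepsilon x^{n-1}e^{n\gamma x-\theta y-m/2}$. Its ratio to $\varepsilon\ell_\theta(z)$ is at most $Cx^{n-1}e^{-(0.04-\varepsilon)x}=o(1)$.

Finally, (7) and $x\ge m_0$ give

$$\frac{|H_xH_y|}{\varepsilon\ell_\theta}\le C(\varepsilon^{-1}+e^{x/3})\,e^{-(\beta-\varepsilon)x}=o(1),$$

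because $1.9\beta>1$. Also $H(z)=1+o(1)$.

Substituting these estimates in the second equation of (3), we find for small $\varepsilon$ that

$$h(z)\ge(c_0\varepsilon-C\delta\Delta)\,\ell_\theta(z).$$

By symmetry, $\Delta\le C\delta\Delta$. Choosing $\delta$ with $C\delta<1$ gives $\Delta=0$. So (15) holds for all $m\ge m_0$, and Theorem 2 is proved. ∎

## 5. Proofs of Theorem 1, the Corollary and Theorem 3

### 5.1. Proof of Theorem 1

Let

$$G(y)=\int_0^yh(0,t)\,dt=\lim_{x\to0}\Pr(Y\le y\mid X\le x).$$

The simplex $\{x_j\ge0,\ \sum_jx_j/j\le x\}$ has volume $x^n$. Dividing (2) by $x^n$ and letting $x\to0$ therefore gives $G^n=\mathcal C(G)$.

We claim that, for $0<b<1$,

$$\prod_{j=2}^n\liminf_{x\to0}E\big[e^{bY/j}\mid X\le x\big]\le n.\tag{16}$$

The functions $M_j(x)=E[e^{bY/j};X\le x]$ are finite, and (1) gives

$$\mathcal C(M_1,\dots,M_n)(x)=E\big[e^{bY_{n:n}};X_{n:n}\le x\big]\le nF(x)^{n-1}M_1(x).$$

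Suppose that (16) fails. By monotonicity of $\mathcal C$, the function $\varphi=M_1/F$ then satisfies $\varphi\ge\lambda A_1\varphi$ on some interval $(0,\delta]$, with $\lambda>1$. But $A_1(x,\cdot)$ is a probability measure on $(0,x]$, and $1\le\inf_{(0,\delta]}\varphi<\infty$. Taking infima gives a contradiction, so (16) holds.

If $G(\infty)<1$, every factor in (16) would be infinite. Hence $G(\infty)=1$. Lemma 1 now gives $G(y)\le F(ay)$ for every $a>\theta$. It follows that $\theta>0$ and $G(y)\le F(\theta y)$. Applying Lemma 1 to the reciprocal ratio gives $G(y)=F(\theta y)$.

If $\theta<1$, choose $b\in(\theta,1)$. By Fatou's lemma, the $j$th factor in (16) exceeds $j/(j-1)$, so the product exceeds $n$. Therefore $\theta\ge1$. The same argument applies to the other axis.

It follows that $H/P$ extends to a positive continuous function on $[0,\infty]^2$. Its boundary values are $F(\theta t)/F(t)$ at $(0,t)$ and $(t,0)$, and 1 where a coordinate is infinite. Continuity at $(0,\infty)$ follows from $G(\infty)=1$, the monotonicity of $H$ in $y$, and $H\le F(x)$. The corner $(\infty,0)$ is treated in the same way.

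These boundary values are nondecreasing in $\theta$. Lemma 1 applied to $H/H'$ completes the proof. ∎

### 5.2. Proof of the Corollary

By Hoeffding's formula (cf. Lehmann, 1966), the correlation equals $\iint(H-P)$. By Theorem 1, it is strictly increasing in $\theta$ on the set of solutions and vanishes at $\theta=1$. Along the family (5) it is continuous in $\varepsilon$, since $\omega_1$ is integrable. ∎

### 5.3. Proof of Theorem 3

Suppose that $\theta>1$. We determine the order of the singularity of $H$ at the origin.

Put $\Pi=P_{\theta,\theta}/\theta$ and $V=H/\Pi-1$. The boundary values found above and Lemma 1 give $\Pi\le H\le\min(P_{1,\theta},P_{\theta,1})$. Hence

$$0\le V\le C\min(x,y,1).\tag{17}$$

Both $H$ and $\Pi$ solve (2), so

$$H^n-\Pi^n=\sum_{j=1}^n\mathcal C(H,\dots,H,H-\Pi,\Pi,\dots,\Pi),\tag{18}$$

with the difference in position $j$. All terms are nonnegative. If $V(z)=0$ at an interior point, the term $j=n$ forces $V(nz)=0$. This is impossible, since $V(n^kz)\to\theta-1$. Thus $V>0$.

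Near the origin, the densities of $H$ and $\Pi$ are both $\theta+o(1)$. Substituting this in (18) gives

$$V(z)=(1+o(1))\,\mathcal MV(z)\quad(z\to0),\qquad \mathcal MV(x,y):=E\,V(JBx,JB'y).\tag{19}$$

Here $J$ is uniform on $\{1,\dots,n\}$, $B'$ is a copy of $B$, and the three variables are independent. The operator $\mathcal M$ multiplies $x^sy^t$ by

$$
\chi_n(s,t)=\frac1n\sum_{j=1}^nj^{s+t}\prod_{i=2}^n\frac{i^2}{(i+s)(i+t)},\qquad s,t>-2.
$$

This function is symmetric and strictly log-convex, and

$$\chi_n(\tfrac12,\tfrac12)<\chi_n(1,0)=1<\chi_n(1,1)=\frac{2(2n+1)}{3(n+1)}.$$

So $\chi_n(s_n,s_n)=1$ for a unique $s_n\in(1/2,1)$, and both partial derivatives are positive at that point. Let

$$\mathcal S=\{(s,t):V=O(x^sy^t)\text{ near the origin}\}.$$

(a) *If $0<s,t\le1$ and $\chi_n(s,t)<1$, then $(s,t)\in\mathcal S$.*

Choose $\lambda>1$ with $\lambda\chi_n(s,t)<1$ and $\lambda\chi_n(\frac12,\frac12)<1$. By (19), $V\le\lambda\mathcal MV$ on a small square at the origin. By (17), $V\le C_1x^sy^t$ outside this square for some $C_1$. Hence $V_1=(V-C_1x^sy^t)^+$ satisfies $V_1\le\lambda\mathcal MV_1$ everywhere. Since $V_1\le C\sqrt{xy}$, iteration gives $V_1=0$.

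(b) *If $\chi_n(s,t)>1$ and both partial derivatives are positive there, then $(s,t)\notin\mathcal S$.*

We use exponential tilting. Regard $v=Vx^{-s}y^{-t}$ as a function of $w=(\log x,\log y)$. By (19), there are $\lambda>1$ and a quadrant $\Lambda=(-\infty,\log\delta]^2$ on which

$$v(w)\ge\lambda\,Ev(w+\xi).$$

The tilted step $\xi$ has mean $\nabla\log\chi_n(s,t)$. Let $S_i$ be the random walk with these steps. Iterate the inequality $k$ times, keep only paths that stay in $\Lambda$, integrate over $w$, and reverse time. This gives

$$\int_\Lambda v\ge\lambda^k\int_\Lambda v(w)\Pr(w-S_i\in\Lambda\text{ for all }i\ge0)\,dw.$$

Both coordinates of $S_i$ tend to $+\infty$ almost surely, so the last integral is positive. Therefore $\int_\Lambda v=\infty$ for every small $\delta$. The same conclusion holds for slightly smaller $s$ and $t$, which rules out $(s,t)\in\mathcal S$.

The set $\mathcal S$ is preserved when either coordinate is decreased. Thus (a) and (b) show that

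$$s_n=\sup\{s:(s,s)\in\mathcal S\},$$

and that near $(s_n,s_n)$ the boundary of $\mathcal S$ is the curve $\chi_n=1$.

*Proof of (i).* The function $h-\Pi_{xy}$ vanishes on both axes. If it is $C^2$ near the origin, it is $O(xy)$. Then $(1,1)\in\mathcal S$, contradicting $s_n<1$.

*Proof of (ii).* The set $\mathcal S$ depends only on $H$, so the curves $\chi_n=1$ and $\chi_{n'}=1$ share an arc. Each of these functions tends to infinity at infinity and at the boundary of its domain. Each curve therefore bounds a compact convex set with nonempty interior, and is connected and real analytic. Hence the curves coincide, and the two gradients at $(1,0)$ are parallel.

At that point,

$$
\frac{\partial_t\chi_n}{\partial_s\chi_n-\partial_t\chi_n}
=\frac4{n(n-1)}\sum_{j=1}^nj\log j-2b_n,\qquad b_n:=\frac{n+1}{n-1}\sum_{i=2}^n\frac1i .\tag{20}
$$

The rational numbers $b_n$ are strictly increasing, because

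$$b_{n+1}-b_n=\frac{n+2}{n(n+1)}-\frac2{n(n-1)}\sum_{i=2}^n\frac1i\ge\frac1{n(n+1)}.$$

Equate (20) for $n$ and $n'$, and clear denominators. The result expresses a nonzero integer as the logarithm of a rational number, which contradicts the transcendence of $e$.

In both cases, therefore, $\theta=1$, and Theorem 1 gives independence. ∎

## 6. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $S$ be the maximum, and suppose that it is not attained on the boundary. Then $S>0$, and the maximizers form a compact subset of $(0,\infty)^d$. Choose a maximizer $z$ with the smallest sum of coordinates. We have

$$H(z)^n\le S^{n-1}\mathcal C(H,G,\dots,G)(z)\le S^nG(z)^n=H(z)^n.$$

Thus $\int(SG-H)(z-\zeta)\,\Gamma(d\zeta)=0$, where $\Gamma$ is the convolution of the measures with distribution functions $G(j\,\cdot)$, $2\le j\le n$. Since $G>0$, the open box $(0,z)$ has positive $\Gamma$-measure. So some $z-\zeta$ with $\zeta\in(0,z)$ is also a maximizer, a contradiction. ∎

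**Proof of Lemma 2.** (i) The density $g_j$ is log-concave, being a convolution of exponential densities. Hence $F(jt)g_j(x-t)$ has monotone likelihood ratio in $(x,t)$, which implies stochastic monotonicity (cf. Karlin, 1968).

(ii) With $b=(e^t-1)/(e^x-1)$, we have $F(x-t)=F(x)(1-b)$ and

$$F(x)^{-n}F(t)g_1(x-t)\,dt=n(n-1)\,b(1-b)^{n-2}\,db.$$

(iii) Differentiating the univariate equation (2) for $F(ax)$ at $a=1$ gives $n^{-1}\sum_jA_jp=p$. So if $z'$ has law $L(z,\cdot)$, the ratios

$$R_1=\frac{p(x')}{p(x)},\qquad R_2=\frac{1-p(x')}{1-p(x)},\qquad R_3=\frac{p(y')}{p(y)}$$

all have mean one. Since $4\gamma+3/4\le1$, Hölder's inequality gives

$$\frac{L\omega_1}{\omega_1}=E\big[R_1^\gamma R_2^\gamma R_3^{3/4}\big]\le\big(E\sqrt{R_1}\;E\sqrt{R_2}\big)^{2\gamma}.$$

Moreover, $E\sqrt{R_i}=1-\frac12E(\sqrt{R_i}-1)^2$.

By (ii), the event $e^{x'}-1\le(e^x-1)/2$ has probability at least $\Pr(B\le1/2)/n$. On this event, $R_2\le1-c$ if $x\le1$, and $R_1\ge1+c$ if $x\ge1$. To see this, take $x'$ at the upper end of its range. Both ratios are then continuous in $x$ and different from 1, with $R_2\to1/2$ as $x\to0$ and $R_1\to2$ as $x\to\infty$. This proves the bound for $\omega_1$, and the bound for $\omega_2$ follows by symmetry. ∎

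**Proof of Lemma 3.** We have $\ell_\theta(x-s,y-t)\ge e^{s+t-\beta\max(s,t)}\ell_\theta(x,y)$. The function $e^sg_1(s)/n$ is the density of the maximum of $n-1$ unit exponentials. The Sukhatme–Rényi decomposition for $2n-2$ variables therefore gives

$$
\iint e^{s+t-\beta\max(s,t)}g_1(s)g_1(t)\,ds\,dt=n^2\prod_{i=1}^{2n-2}(1+\beta/i)^{-1}.
$$

Since $3\beta/2+\beta^2/2<1$, we have

$$\Big(1+\frac\beta{2i-1}\Big)\Big(1+\frac\beta{2i}\Big)<1+\frac1i,\qquad i\ge1.$$

Thus $\prod_{i=1}^{2n-2}(1+\beta/i)<n$, and the integral exceeds $n$. Monotone convergence supplies $\tau$ and $\eta$. ∎

## 7. Concluding Remarks

Within $\mathcal E$, the Sukhatme–Rényi decomposition leaves one free dependence parameter. The solutions are exchangeable and positively quadrant dependent. As with bivariate normal laws, the correlation determines the law, and zero correlation implies independence.

Theorems 1 and 3 apply to every solution in $\mathcal E$, but existence has been proved only for $\theta$ near 1. It remains open whether every $\theta>1$ occurs. Solutions without a continuous density, such as the one with $X=Y$, are not classified here.
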